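\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\re}{\mathbb{R}}
\newcommand{\As}{\mathcal{A}_s}
\newcommand{\at}{\widetilde a}

\begin{document}

\title{An Elementary Construction of\\ Non-Standard Dispersion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A dispersion model is called non-standard when it is neither proper nor exponential. J{\o}rgensen pointed out the lack of examples of such models. Labouriau proved that there are at least continuum many, even with a single unit deviance, and that the proper models contain an infinite-dimensional family indexed by symmetric absolutely continuous distributions. This paper gives a simpler proof of that theorem.

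The known proof computes the Fourier transform of an exponential kernel and locates a zero. Here the kernel is instead an increment of the logistic distribution function. Its translates along a lattice form a telescoping sum, so every positive periodic function with the right period and mean solves the normalising equation. This yields an infinite-dimensional family of regular non-standard models without Fourier analysis. The refinement with square-integrable perturbations is obtained from a monotone kernel defined by one integral, in place of an infinite product and the study of its zeros.
\end{abstract}

\tableofcontents

\section{Introduction}

Dispersion models (DMs) generalise the normal family by putting a unit deviance in the place of the squared distance between an observation and a position parameter. They include the error distributions of generalised linear models and share a common theory of inference \citep{Jorgensen1997,Cordeiro2021}. To construct one, it is necessary to find a normalising function that works for all values of the position parameter at once.

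Most of the theory concerns exponential dispersion models (EDMs) and proper dispersion models (PDMs). \citet[p.~8]{Jorgensen1997} noted the lack of examples outside these two classes. A construction of such non-standard dispersion models (NSDMs) was outlined by \citet{Cordeiro2021}, but with bounded unit deviances, whose kernels are not Lebesgue integrable on the line. \citet{Labouriau2026} proved that the PDMs and the NSDMs both have at least the cardinality $\mathfrak c$ of the continuum. His NSDMs arise from a PDM of location type by altering the normalising function at one value of the index parameter. One kernel, whose Fourier transform is computed and shown to change sign, allows a cosine to be added. A second kernel, built from an infinite product, allows perturbations in $L^2(\re)$.

We keep Labouriau's idea of altering the normalising function at one index, and simplify the solution of the resulting integral equation. If $F$ is a distribution function, the translates of $F(t+1)-F(t-1)$ by even integers add up to one. The integral of a function of period two against this kernel therefore does not depend on where the kernel is centred. For the logistic $F$, the kernel comes from a regular unit deviance, as one sees from its formula. The telescoping identity is classical: it underlies the partition of unity by splines \citep{Schoenberg1946} and uniform dithering \citep{Schuchman1964}. We know of no earlier use of it for dispersion models. For the $L^2$ refinement we borrow a representation of monotone band-limited functions from \citet{CarneiroLittmann2023} and \citet{Chirre2023}.

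Section \ref{S2} recalls the definitions, and Section \ref{S3} states and proves the theorem. Subsection \ref{S31} contains the routine checks common to all the constructions, and Subsection \ref{S32} treats PDMs. The telescoping construction is in Subsection \ref{S33} and the $L^2$ refinement in Subsection \ref{S34}. Section \ref{S4} compares the two proofs and gives further examples.

\section{A Brief Review of Dispersion Models on the Line}\label{S2}

All the models constructed here are dominated by the Lebesgue measure on $\re$, with position parameter $\mu\in\re$ and index parameter $\lambda\in(0,\infty)$. A \emph{unit deviance} is a function $d(y;\mu)\ge0$ that vanishes exactly when $y=\mu$. It is \emph{regular} if it is of class $C^2$ and $\partial^2d/\partial\mu^2>0$ on the diagonal. A \emph{dispersion model} generated by $d$ is a family of probability measures with densities
\begin{equation}\label{density}
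 p(y;\mu,\lambda)=a(y;\lambda)\exp\{-\lambda d(y;\mu)\},
\end{equation}
in which different pairs $(\mu,\lambda)$ give different measures. We call $a$ the \emph{normalising function}, and we call the model regular if $d$ is regular.

The model is \emph{proper} if $a(y;\lambda)=a_0(\lambda)b(y)$ for some functions $a_0$ and $b$. It is \emph{exponential} if $d(y;\mu)=y\,u(\mu)+v(\mu)+w(y)$ for some functions $u$, $v$ and $w$. It is \emph{non-standard} if it is neither. We count two models as distinct only when they differ as sets of probability measures.

We write $\As$ for the set of absolutely continuous probability measures symmetric about zero, and $\varphi_P$ for the characteristic function of $P$.

\section{The Construction of Dispersion Models}\label{S3}

The functions \eqref{density} are probability densities when $a\geq0$ solves the normalising equation
\begin{equation}\label{norm}
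 \int_\re a(y;\lambda)\exp\{-\lambda d(y;\mu)\}\,dy=1,
 \qquad \mu\in\re,\ \lambda>0 .
\end{equation}
We prove the following result of \citet{Labouriau2026}. Part (ii) is somewhat stronger than his Corollary 5, which gives a one-parameter family.

\begin{theorem}\label{main}
The classes of PDMs and of NSDMs both have cardinality at least $\mathfrak c$. More precisely:
\begin{enumerate}
\item[(i)] There are pairwise distinct PDMs indexed by $(P,c)\in\As\times(0,\infty)$, whose unit deviances equal $1-\varphi_P(y-\mu)$ near the diagonal and form, for each $c$, an infinite-dimensional convex set.
\item[(ii)] A single regular unit deviance generates both a PDM, with normalising function constant in $y$, and an explicit infinite-dimensional family of distinct NSDMs, with normalising functions positive and bounded in $y$.
\item[(iii)] There is a unit deviance as in (ii) for which, at each $\lambda$, the normalising functions of these NSDMs differ from the constant one by elements of $L^2(\re)$.
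\end{enumerate}
\end{theorem}

\subsection{Generation of Models from Deviances of Location Type}\label{S31}

Call $d_0:\re\to[0,\infty)$ \emph{admissible} if it is continuous and even, vanishes exactly at $0$, and has an integrable kernel
\[
 K_\lambda(t)=\exp\{-\lambda d_0(t)\}
\]
for every $\lambda>0$. Such a function is unbounded. It defines the unit deviance $d(y;\mu)=d_0(y-\mu)$, for which \eqref{norm} has the constant solution
\[
 \at_\lambda=\Big[\int_\re K_\lambda(t)\,dt\Big]^{-1}.
\]
Call a solution $a$ of \eqref{norm} \emph{moderate} if each $a(\,\cdot\,;\lambda)$ is even and continuous and lies between two positive constants, which may depend on $\lambda$.

\begin{proposition}\label{checks}
Let $d_0$ be admissible.
\begin{enumerate}
\item[(a)] Each moderate solution defines a DM, and different moderate solutions define distinct DMs. In particular, $\at_\lambda$ defines a PDM.
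\item[(b)] Suppose that $d_0$ is of class $C^2$ and is not a multiple of $t^2$. If a moderate solution is constant in $y$ for one value of $\lambda$ but not for another, then it defines an NSDM.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $a$ and $a'$ be moderate solutions, and suppose that two of their measures coincide. By continuity,
\begin{equation}\label{equal}
 a(y;\lambda)K_\lambda(y-\mu)=a'(y;\lambda')K_{\lambda'}(y-\mu')
 \qquad\text{for all }y.
\end{equation}
Then $\lambda d_0(y-\mu)-\lambda'd_0(y-\mu')$ is bounded in $y$. Adding its reflection under $y\mapsto\mu+\mu'-y$ shows that $(\lambda-\lambda')\{d_0(y-\mu)+d_0(y-\mu')\}$ is bounded, so $\lambda=\lambda'$. If $a=a'$, putting $y=\mu$ in \eqref{equal} gives $\mu=\mu'$. Thus the parameters are identifiable.

If $a$ and $a'$ define the same set of measures, then for each $\lambda$ equation \eqref{equal} holds with $\mu=0$ and some $\mu'$. Hence $K_\lambda(\,\cdot-\mu')$ is even. Its only maximum is at $\mu'$, so $\mu'=0$ and $a(\,\cdot\,;\lambda)=a'(\,\cdot\,;\lambda)$.

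(b) A positive product $a_0(\lambda)b(y)$ is constant in $y$ for all $\lambda$ or for none, so the model is not proper. If it were exponential, $d_0(y-\mu)-d_0(y)$ would be affine in $y$ for every $\mu$. Then $d_0''$ would be constant, and $d_0$, being even and zero at the origin, would be a multiple of $t^2$.
\end{proof}

\subsection{Generation of Proper Models from Characteristic Functions}\label{S32}

This part is already elementary in \citet[Subsection 3.2]{Labouriau2026}, and we only shorten his argument. Fix a continuous even function $q\ge0$ that vanishes near $0$ and equals $t^2$ for large $|t|$. For $P\in\As$ and $c>0$, put
\[
 d_{P,c}(t)=1-\varphi_P(t)+c\,q(t).
\]

\begin{proof}[Proof of Theorem \ref{main}(i)]
For $t\ne0$ we have $1-\varphi_P(t)=\int(1-\cos tx)\,P(dx)>0$, because the integrand vanishes only on a countable set. Also $d_{P,c}(t)\ge ct^2$ for large $|t|$. So $d_{P,c}$ is admissible and generates a PDM.

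Suppose that the models of $(P,c)$ and $(Q,c')$ have a density in common. Centring it at its unique mode and dividing by its maximum gives $d_{P,c}=\kappa\,d_{Q,c'}$ for some $\kappa>0$, that is,
\[
 (1-\varphi_P)-\kappa(1-\varphi_Q)=(\kappa c'-c)\,q .
\]
At infinity the left side tends to $1-\kappa$, by the Riemann--Lebesgue lemma, while $q\to\infty$. Hence $\kappa c'=c$, $\kappa=1$ and $\varphi_P=\varphi_Q$, so $(P,c)=(Q,c')$.

Finally, $P\mapsto d_{P,c}$ is affine and injective. The convex set $\As$ is infinite-dimensional, since it contains the linearly independent uniform distributions on $[-n,n]$, $n\ge1$.
\end{proof}

\subsection{Construction of Non-Standard Models by a Telescoping Sum}\label{S33}

Let $F(t)=1/(1+e^{-t})$ be the logistic distribution function, and put
\[
 k(t)=F(t+1)-F(t-1)=\frac{\sinh1}{\cosh t+\cosh1}.
\]
Up to a constant factor, $k$ is one of the densities of \citet{Perks1932} and \citet{Champernowne1952}. Define
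\begin{equation}\label{logistic}
 d_0(t)=\log\frac{\cosh t+\cosh1}{1+\cosh1},
 \qquad\text{so that}\qquad k(t)=k(0)K_1(t).
\end{equation}
This function is smooth and even, is positive except at $0$, and differs from $|t|$ by a bounded amount. It is therefore admissible and not a multiple of $t^2$. The unit deviance is regular, since $d_0''(0)=1/(1+\cosh1)$.

\begin{proposition}\label{telescope}
Let $g$ be a positive, continuous, even function of period $2$ with $\int_{-1}^1g(y)\,dy=1$. Then
\[
 a_g(y;\lambda)=
 \begin{cases}
  k(0)\,g(y), & \lambda=1,\\
  \at_\lambda, & \lambda\ne1,
 \end{cases}
\]
is a moderate solution of \eqref{norm} for the unit deviance given by \eqref{logistic}.
\end{proposition}

\begin{proof}
Only equation \eqref{norm} at $\lambda=1$ needs checking. For every $t$,
\[
 \sum_{n=-N}^{N}k(t+2n)=F(t+2N+1)-F(t-2N-1)\longrightarrow1
 \qquad(N\to\infty).
\]
Cutting the line into periods of $g$ and using monotone convergence, we get
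\begin{equation}\label{fold}
 \int_\re g(y)k(y-\mu)\,dy
 =\int_{-1}^1g(y)\sum_{n\in\mathbb Z}k(y-\mu+2n)\,dy
 =\int_{-1}^1g(y)\,dy=1
\end{equation}
for every $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
By Proposition \ref{checks}, the non-constant functions $g$ in Proposition \ref{telescope} give distinct NSDMs. These functions include $\{1+\varepsilon\cos(n\pi y)\}/2$, for $n\ge1$ and $0<\varepsilon<1$, and all their convex combinations. They thus contain an infinite-dimensional convex set of cardinality $\mathfrak c$.
\end{proof}

Both cardinality assertions of Theorem \ref{main} are now proved.

\subsection{An $L^2$ Construction from a Monotone Kernel}\label{S34}

For square-integrable perturbations we use the Fourier transform, which for an even integrable function $K$ is $\widehat K(\omega)=\int_\re K(t)\cos(\omega t)\,dt$. Let $m$ be a finite signed measure carried by the zero set $Z$ of $\widehat K$. The function $f(y)=\int\cos(\omega y)\,m(d\omega)$ is bounded, continuous and even, and Fubini's theorem gives
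\begin{equation}\label{spectral}
 \int_\re f(y)K(y-\mu)\,dy=\int\cos(\omega\mu)\,\widehat K(\omega)\,m(d\omega)=0,
 \qquad\mu\in\re .
\end{equation}
When $K=K_\lambda$, it follows that $\at_\lambda+f$ is a positive solution of \eqref{norm} at that index, provided $\|f\|_\infty<\at_\lambda$.

It remains to find a positive kernel for which $Z$ contains a half-line. We prescribe its derivative, as in \citet{CarneiroLittmann2023} and \citet{Chirre2023}. Let $r$ be any even $C^\infty$ probability density supported in $[-1,1]$, for instance a multiple of $\exp\{-1/(1-x^2)\}$ on $(-1,1)$. Its characteristic function $\varphi$ is real and even. It is analytic, because $r$ has compact support, and it decays faster than any power, because $r$ is also smooth. Put
\begin{equation}\label{tail}
 K(t)=C\int_t^\infty s\,\varphi(s)^2\,ds,\qquad t\in\re,
\end{equation}
with $C>0$ chosen so that $K(0)=1$.

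\begin{proposition}\label{bandlimited}
The function $d_0=-\log K$ is smooth and admissible, and its unit deviance is regular. Moreover, $\widehat K(\omega)=0$ for $\omega>2$.
\end{proposition}

\begin{proof}
The integrand in \eqref{tail} is odd, so $K$ is even. On $(0,\infty)$ the integrand is positive except at isolated points, so $K$ decreases strictly from $1$ towards $0$. Since $K$ decays faster than any power, every $K^\lambda$ is integrable. Thus $d_0$ is smooth and admissible. From $K'(t)=-Ct\varphi(t)^2$ we get $d_0''(0)=C>0$.

By Fourier inversion, $\int_\re\varphi(t)^2\cos(\omega t)\,dt=2\pi(r*r)(\omega)$. Integration by parts and differentiation under the integral sign then give
\[
 \omega\widehat K(\omega)=C\int_\re t\,\varphi(t)^2\sin(\omega t)\,dt=-2\pi C\,(r*r)'(\omega).
\]
This vanishes for $\omega>2$, because $r*r$ is supported in $[-2,2]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
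Take $d_0$ from Proposition \ref{bandlimited}. It is not a multiple of $t^2$, because the Fourier transform of a Gaussian has no zeros. The functions
\[
 f_n(y)=\int_n^{n+1}\cos(\omega y)\,d\omega=\frac{\sin\{(n+1)y\}-\sin(ny)}{y},
 \qquad n=3,4,\dots,
\]
are bounded, square-integrable and linearly independent. Let $f$ be in their linear span, with $0<\|f\|_\infty<\at_1$. Put $a(y;1)=\at_1+f(y)$, and $a(y;\lambda)=\at_\lambda$ for $\lambda\ne1$. By \eqref{spectral}, this is a moderate solution. A non-zero element of $L^2(\re)$ is not constant, so by Proposition \ref{checks} these solutions define distinct NSDMs.
\end{proof}

Identity \eqref{spectral} also contains the general criteria of \citet[Propositions 3 and 7]{Labouriau2026}. A point mass at a zero of $\widehat K$ gives a cosine. The Lebesgue measure on a symmetric subset of $Z$ of finite positive measure gives, by Plancherel's theorem, a non-zero bounded $f\in L^2(\re)$. His Proposition 6 is a form of the $L^2$ theorem of \citet{Wiener1932} and was not needed above. It holds because, for $f,K\in L^2(\re)$, the left side of \eqref{spectral} is the inverse transform of the integrable function $\widehat f\,\widehat K$, and so vanishes identically exactly when $\widehat f=0$ almost everywhere outside $Z$.

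\section{Discussion and Further Examples}\label{S4}

A bounded non-constant solution of \eqref{norm} at a given index exists exactly when the location family with density $\at_\lambda K_\lambda$ is not boundedly complete; see \citet{Mattner1993} on the completeness of location families. The textbook example of this failure is the uniform location family, and the failure persists under convolution. The kernel of Subsection \ref{S33} is a uniform density convolved with a logistic one, which makes it positive and smooth.

This accounts for the simplification. \citet[Example 4]{Labouriau2026} modulates a Gaussian kernel, restricts the modulation so that the kernel stays below one, computes its Fourier transform and proves that the transform has a zero. In Subsection \ref{S33} the properties of the deviance are read off from \eqref{logistic}, and \eqref{fold} handles all the periodic functions at once.

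For the $L^2$ statement, he forms an infinite convolution of uniform distributions, estimates the resulting infinite product and determines all its real zeros. He then combines two copies with an irrational ratio of scales to make the kernel positive. In \eqref{tail} any smooth even bump will do, and the position of the zeros of $\varphi$ plays no role, because monotonicity gives $0<K(t)<1$ for $t\ne0$. This kernel alone proves both (ii) and (iii). The advantage of \eqref{logistic} is that it settles the existence and abundance of NSDMs by elementary calculus.

In both proofs the normalising function is altered at a single index. The following examples, which are not needed for Theorem \ref{main}, show that this restriction can be dropped.

\begin{example}
If regularity is not required, the argument of \eqref{fold} works at every index. Let $d_0(t)=\lceil|t|\rceil$. For $t\notin\mathbb Z$, the numbers $d_0(t+n)$, $n\in\mathbb Z$, run twice through the positive integers, so $\sum_nK_\lambda(t+n)=2/(e^\lambda-1)$. Hence
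\[
 p(y;\mu,\lambda)=\frac{e^\lambda-1}{2}\,\{1+e^{-\lambda}\cos(2\pi y)\}\,
 \exp\{-\lambda\lceil|y-\mu|\rceil\}
\]
is a probability density for all $\mu$ and $\lambda$. The ratio $p(y+1;\mu,\lambda)/p(y;\mu,\lambda)$ equals $e^{-\lambda}$ for large $y$. So the measure determines $\lambda$, then $\lceil|y-\mu|\rceil$ for almost every $y$, and then $\mu$. The normalising functions at different indices are not proportional, and $d_0(y-1)-d_0(y)$ is bounded and non-constant, hence not affine. This is therefore an NSDM, with all its densities in closed form.
\end{example}

\begin{example}
Let $d_0(t)=t^2+t^4$, which is admissible and gives a regular unit deviance. By a theorem of \citet{Marcinkiewicz1939}, the exponential of a polynomial of degree greater than two is never a characteristic function. If $\widehat K_\lambda$ had no real zero, it would be positive, and by Fourier inversion $K_\lambda$ would be a characteristic function. So $\widehat K_\lambda$ has a zero $\omega_\lambda>0$ for every $\lambda$. For each non-empty proper subset $S$ of $(0,\infty)$, identity \eqref{spectral} shows that
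\[
 a_S(y;\lambda)=\at_\lambda\{1+\tfrac12\mathbf 1_S(\lambda)\cos(\omega_\lambda y)\}
\]
is a moderate solution. The definition of a DM puts no condition on the dependence of $a$ on $\lambda$, so Proposition \ref{checks} gives $2^{\mathfrak c}$ distinct regular NSDMs. There are only $\mathfrak c$ Borel probability measures on $\re$, and hence the class of NSDMs has cardinality exactly $2^{\mathfrak c}$.
\end{example}

\begin{thebibliography}{99}

\bibitem[Carneiro and Littmann(2023)]{CarneiroLittmann2023}
Carneiro, E. and Littmann, F. (2023). Monotone extremal functions and the weighted Hilbert's inequality. arXiv:2302.14658.

\bibitem[Champernowne(1952)]{Champernowne1952}
Champernowne, D.~G. (1952). The graduation of income distributions. \emph{Econometrica} 20, 591--615.

\bibitem[Chirre et~al.(2023)]{Chirre2023}
Chirre, A., Dimitrov, D.~K., Quesada-Herrera, E. and Sousa, M. (2023). An extremal problem and inequalities for entire functions of exponential type. arXiv:2304.05337.

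\bibitem[Cordeiro et~al.(2021)]{Cordeiro2021}
Cordeiro, G.~M., Labouriau, R. and Botter, D.~A. (2021). An introduction to Bent J{\o}rgensen's ideas. \emph{Braz. J. Probab. Stat.} 35, 2--20.

\bibitem[J{\o}rgensen(1997)]{Jorgensen1997}
J{\o}rgensen, B. (1997). \emph{The Theory of Dispersion Models}. Chapman \& Hall, London.

\bibitem[Labouriau(2026)]{Labouriau2026}
Labouriau, R. (2026). Construction and extension of dispersion models. arXiv:2008.05448, version of September 2026 (first posted in August 2020).

\bibitem[Marcinkiewicz(1939)]{Marcinkiewicz1939}
Marcinkiewicz, J. (1939). Sur une propri\'et\'e de la loi de Gauss. \emph{Math. Z.} 44, 612--618.

\bibitem[Mattner(1993)]{Mattner1993}
Mattner, L. (1993). Some incomplete but boundedly complete location families. \emph{Ann. Statist.} 21, 2158--2162.

\bibitem[Perks(1932)]{Perks1932}
Perks, W. (1932). On some experiments in the graduation of mortality statistics. \emph{J. Inst. Actuaries} 63, 12--57.

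\bibitem[Schoenberg(1946)]{Schoenberg1946}
Schoenberg, I.~J. (1946). Contributions to the problem of approximation of equidistant data by analytic functions, Part A. \emph{Quart. Appl. Math.} 4, 45--99.

\bibitem[Schuchman(1964)]{Schuchman1964}
Schuchman, L. (1964). Dither signals and their effect on quantization noise. \emph{IEEE Trans. Commun. Technol.} 12, 162--165.

\bibitem[Wiener(1932)]{Wiener1932}
Wiener, N. (1932). Tauberian theorems. \emph{Ann. of Math.} 33, 1--100.

\end{thebibliography}

\end{document}
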